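\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\conp}{\stackrel{p}{\longrightarrow}}

\title{A Short Proof of the Asymptotic Validity of the Stratified Permutation Test in Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Haultf\oe{}uille and Tuvaandorj show that a robust Wald statistic, permuted within strata, is asymptotically chi-squared when the number of strata is $o(n)$. We give a short proof of this theorem under weaker assumptions. H\'ajek's coupling replaces the permutation by sampling with replacement, and the variance of a binomial variable bounds the resulting error. This one bound covers strata of all sizes, and it controls both the numerator of the statistic and its covariance matrix estimator. The only limit theorems needed are the classical ones for independent variables. We also recover the level and power of the test, and show that two conditions used implicitly in the original derivation of these properties cannot be dropped.

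\begin{description}
\item[Keywords:] Permutation tests, stratification, coupling, linear regressions, heteroskedasticity.
\end{description}
\end{abstract}

\section{Introduction}

A permutation test is exact when the null hypothesis makes the data exchangeable. If its statistic is studentized, it often remains valid in large samples without exchangeability. \cite{DT}, DT hereafter, obtain both properties for tests on $\beta$ in the regression
\begin{equation}\label{model}
y_i=X_i'\beta+Z_i'\gamma+u_i,\qquad i=1,\dots,n.
\end{equation}
Their stratified randomization (SR) test only exchanges units that have the same value of $Z_i$. Its exactness follows from the usual invariance argument. The hard result is their Theorem 3.3, which gives a chi-squared limit for the permutation distribution when the number $S$ of strata is $o(n)$.\footnote{We use the numbering of the arXiv version of DT.}

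The strata may be numerous and of very unequal sizes, and DT split them into two groups. They handle the large ones by Stein's method and the small ones by Lindeberg's theorem. Both arguments need a Marcinkiewicz--Zygmund inequality for permutations. A further argument deals with the permuted covariance matrix estimator, and the pieces are assembled in four cases.

The purpose of this paper is to replace these steps by one comparison. In a stratum of size $n_s$, draw $n_s$ residuals with replacement, and then arrange the original residuals in the same order as the draws. This arrangement is a uniform permutation. If the residuals are bounded by $K_s$ in absolute value, it differs from the draws by at most $K_s/\sqrt{n_s}$ per unit on average. The bound says little in a small stratum. But when $S/n\to0$, strata of bounded size contain a vanishing share of the sample, so we can simply add up the errors. The permuted statistic then behaves like the Wald statistic of independent centered vectors, whose limit is classical.

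The argument also shows that DT's separate eigenvalue conditions on large and small strata are unnecessary. The lemma on independent vectors that concludes it applies to the unpermuted statistic too, and so yields the level and power of the test.

\medskip\noindent
{\bf Related literature.} The test and the limit theorems are due to DT, who build on \cite{DR}. Two later papers treat linear permutation statistics with arbitrary strata. \cite{Tu} proves a Lindeberg-type central limit theorem by adapting the construction of \cite{Bo}, and \cite{TYD} prove a Berry--Esseen bound through a zero-bias transformation. Either result removes the need for two groups of strata, and neither requires $S/n\to0$. However, each rests on a substantial application of Stein's method, and each leaves the permuted covariance matrix estimator to be analyzed separately. We use neither.

The coupling, and the idea of bounding its error in mean square, are due to \cite{Ha}. The work closest to ours in method is \cite{LRY}, who apply H\'ajek's technique to experiments with many blocks. Their theorem concerns treatment indicators, with treatment shares bounded away from zero and uniformly bounded second moments within blocks, so it does not cover the present setting. We bound the coupling error by the standard estimate of the $L^1$ distance between an empirical distribution function and its mean \citep[see][]{BL}. Lemma \ref{lem:wald} below is a routine Slutsky argument; conditions of the same form appear in \citet[Theorem 1]{AN}. Our contribution is to observe that these elementary tools suffice for DT's theorem, studentization included.

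\medskip\noindent
{\bf Organization of the paper.} Section \ref{sec:setup} recalls the test. Section \ref{sec:prop} states the results and the lemmas behind them, and Section \ref{sec:concl} concludes. The appendices contain the proofs, the elementary bounds they use, and two counterexamples.

\section{The set-up and the test}\label{sec:setup}

We test $H_0:\beta=\beta_0$ in \eqref{model}, where $X_i\in\R^k$ and $k$ is fixed. The law of the data and the coefficient $\beta=\beta_n$ may vary with $n$. The distinct values of $Z_1,\dots,Z_n$ partition the units into strata $s=1,\dots,S$ of sizes $n_s\ge1$. We write $i\in s$ when unit $i$ is in stratum $s$. For any variable $a_i$, let $\bar a_s=n_s^{-1}\sum_{i\in s}a_i$ and, for $i\in s$, $\tilde a_i=a_i-\bar a_s$. Put
\[
\delta=\beta_n-\beta_0,\qquad v_i=X_i'\delta+u_i .
\]
Since $Z_i'\gamma$ is constant within strata, $\tilde v_i$ is the demeaned value of $y_i-X_i'\beta_0$.

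For a list $\zeta=(\zeta_1,\dots,\zeta_n)$ of vectors, define
\[
T(\zeta)=\Big(\sum_i\zeta_i\Big)'\Big(\sum_i\zeta_i\zeta_i'\Big)^{-1}\Big(\sum_i\zeta_i\Big),
\]
with the Moore--Penrose inverse if the matrix is singular. This is the squared length of the projection of $(1,\dots,1)'$ on the column space of the matrix with rows $\zeta_i'$. Hence $T$ is unchanged when all $\zeta_i$ are multiplied by one invertible matrix, and
\begin{equation}\label{Tlower}
\Big\|\sum_i\zeta_i\Big\|^2\le T(\zeta)\sum_i\|\zeta_i\|^2 .
\end{equation}

Let $\mathbb{S}_n$ be the group of permutations that map each stratum to itself. DT's permuted and observed statistics are
\[
\W^\pi=T\big(\tilde X_1\tilde v_{\pi(1)},\dots,\tilde X_n\tilde v_{\pi(n)}\big),\qquad \W=\W^{\mathrm{Id}} .
\]
Given the data and a possibly random integer $N\le|\mathbb{S}_n|$, form $\mathbb{S}_n'$ from the identity and a simple random sample of $N-1$ other elements of $\mathbb{S}_n$. Fix $\alpha\in(0,1)$ and let $\hat q$ be the $\lceil N(1-\alpha)\rceil$-th smallest of the $\W^\pi$, $\pi\in\mathbb{S}_n'$. The SR test $\phi_\alpha$ equals $1$ if $\W>\hat q$ and $0$ if $\W<\hat q$. It is randomized when $\W=\hat q$, in a way that plays no role below.

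\section{Asymptotic properties of the test}\label{sec:prop}

\subsection{The permutation distribution}

\begin{assumption}[Sampling, moments and strata]\label{A}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The triples $(X_i,Z_i,u_i)$, $i=1,\dots,n$, are independent.
\item $\E[u_i|Z_i]=0$ and $\E[X_iu_i|Z_i]=0$ for all $i$.
\item For some constants $m>2$ and $M_0$, $\E[\|X_i\|^{2m}+|u_i|^{2m}\,|\,Z_i]\le M_0$ a.s.\ for all $i$ and $n$.
\item $S/n\to0$ a.s.
\end{enumerate}
\end{assumption}

Let $\E_Z$ be the expectation given $Z_1,\dots,Z_n$. For $i\in s$, set $x_i=X_i-\E_Z\bar X_s$, and let $Q_s=n_s^{-1}\sum_{i\in s}\E_Z[x_ix_i']$ and $\sigma_s^2=n_s^{-1}\sum_{i\in s}\E_Z[u_i^2]$. We use three covariance matrices:
\begin{gather*}
\Omega_n=\frac1n\sum_i\E_Z\big[(X_i-\E_ZX_i)(X_i-\E_ZX_i)'u_i^2\big],\\
\bar\Omega_n=\frac1n\sum_i\E_Z\big[x_ix_i'u_i^2\big],\qquad V_n=\sum_s\frac{n_s}{n}\sigma_s^2Q_s .
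\end{gather*}
The first two coincide when $\E[X_i|Z_i=z]$ does not depend on $i$, as with identically distributed data. We call a sequence of matrices \emph{nondegenerate} if the lower limit of its smallest eigenvalue is a.s.\ positive.

\begin{lemma}\label{lem:nondeg}
Under Assumption \ref{A}, if $\Omega_n$ or $\bar\Omega_n$ is nondegenerate, then so is $V_n$.
\end{lemma}

Let $P^\pi$ denote probability over a uniform $\pi\in\mathbb{S}_n$, with the data held fixed.

\begin{theorem}[Limit of the permutation distribution]\label{thm:main}
Suppose that \eqref{model} and Assumption \ref{A} hold, that $\limsup_n\|\beta_n\|<\infty$, and that one of $\Omega_n$, $\bar\Omega_n$ and $V_n$ is nondegenerate. Then
\[
\sup_{t\in\R}\big|P^\pi(\W^\pi\le t)-P(\chi^2_k\le t)\big|\conp0 .
\]
\end{theorem}

DT's Assumption 2 consists of Assumption \ref{A}, an eigenvalue bound that makes $\Omega_n$ nondegenerate, and further eigenvalue bounds on the contributions of large and small strata to $V_n$. Theorem \ref{thm:main} therefore contains their Theorem 3.3.

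The proof rests on two lemmas. The first is H\'ajek's coupling, and it is the only fact about permutations that the proof uses.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $b_1,\dots,b_\ell\in[-K,K]$, and let $a_1,\dots,a_\ell\in\R^k$ sum to zero. One can construct jointly a uniform permutation $\pi$ of $\{1,\dots,\ell\}$ and a sample $b_1^*,\dots,b_\ell^*$ drawn with replacement from $b_1,\dots,b_\ell$ such that, with $d_i=b_{\pi(i)}-b_i^*$,
\[
\E\Big\|\sum_ia_id_i\Big\|^2\le2\sum_i\E\|a_id_i\|^2\le\frac{4K^2}{\sqrt\ell}\sum_i\|a_i\|^2 .
\]
\end{lemma}

The second lemma shows that the two quantities just bounded are all that matters for a Wald statistic. The first governs its numerator and the second its covariance matrix estimator.

\begin{lemma}[Wald statistics of nearly independent vectors]\label{lem:wald}
For each $n$, let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\R^k$. Suppose that $\Sigma_n=n^{-1}\sum_i\E[\xi_i\xi_i']$ is nondegenerate and that $n^{-m/2}\sum_i\E\|\xi_i\|^m\to0$ for some $m\in(2,4]$. If random vectors $\zeta_1,\dots,\zeta_n$ and a constant $g\in\R^k$ satisfy
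\[
(n\Sigma_n)^{-1/2}\sum_i(\zeta_i-\xi_i)\conp g,\qquad \frac1n\sum_i\|\zeta_i-\xi_i\|^2\conp0,
\]
then $T(\zeta)\cond\chi_k^2(\|g\|^2)$, the chi-squared law with noncentrality parameter $\|g\|^2$.
\end{lemma}

We apply Lemma \ref{lem:coupling} in every stratum. The moment condition makes $K^2$ at most of order $n_s^{1/m}$, so the mean squared error per unit is at most of order $n_s^{-(1/2-1/m)}$. The stratum sizes then enter only through Jensen's inequality:
\begin{equation}\label{jensen}
\sum_s\frac{n_s}{n}\,n_s^{-\kappa}\le\Big(\frac Sn\Big)^{\kappa},\qquad 0<\kappa\le1 .
\end{equation}

\subsection{Level and power}

Lemma \ref{lem:wald} also gives the limit of the observed statistic. Let $H_n=\E_Z[n^{-1}\sum_i\tilde X_i\tilde X_i']$.

\begin{theorem}[Limit of the observed statistic]\label{thm:W}
Suppose that \eqref{model} and Assumption \ref{A} hold and that $\bar\Omega_n$ is nondegenerate.
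\begin{enumerate}
\item If $\beta_n=\beta_0+n^{-1/2}h$ and $\bar\Omega_n^{-1/2}H_nh\to g$ a.s.\ for fixed $h,g\in\R^k$, then $\W\cond\chi^2_k(\|g\|^2)$. In particular, $\W\cond\chi_k^2$ under $H_0$.
\item If $n^{1/2}\|H_n(\beta_n-\beta_0)\|\to\infty$ a.s., then $\W\conp\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $N\conp\infty$ and $\limsup_n\|\beta_n\|<\infty$. Let $q$ be the $1-\alpha$ quantile of $\chi_k^2$.
\begin{enumerate}
\item Under $H_0$, $\E[\phi_\alpha]\to\alpha$.
\item In case 1 of Theorem \ref{thm:W}, $\E[\phi_\alpha]\to P(\chi_k^2(\|g\|^2)>q)$.
\item In case 2 of Theorem \ref{thm:W}, $\E[\phi_\alpha]\to1$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem}
These are DT's Theorem 3.6 and Corollary 3.7, with two conditions made explicit. First, DT state them with $\Omega_n$, but their proof centers $X_i$ at $\E_Z\bar X_s$ and thus works with $\bar\Omega_n$. Second, their consistency claim does not mention that $\beta_n$ is bounded, but it is deduced from their Theorem 3.3, which requires this. Appendix \ref{app:examples} shows that the claims are false if either change is omitted. Neither point affects Theorem \ref{thm:main}.
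\end{remark}

\section{Conclusion}\label{sec:concl}

When $S/n\to0$, permuting residuals within strata is asymptotically equivalent to resampling them within strata. The large-sample theory of the SR test then reduces to that of sums of independent vectors.

This equivalence does need $S/n\to0$. If all strata are pairs, for instance, the resampled numerator has half the variance of the permuted one. Such designs lie outside DT's theorem. For linear statistics they are covered by DT's combinatorial central limit theorem and by \cite{Tu} and \cite{TYD}, results that our argument bypasses and does not reprove.

\appendix

\section{Proofs}

\subsection{Notation and conventions}\label{sub:notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|Y\|_r=(\E\|Y\|^r)^{1/r}$. The constant $C$ may change from line to line but never depends on $n$, $s$ or $i$. Lowering $m$ if necessary, we assume $2<m\le4$.

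We prove Lemma \ref{lem:nondeg} and the two theorems conditionally on the $Z_i$, fixing a realization for which the almost sure hypotheses hold. The strata are then nonrandom, the pairs $(X_i,u_i)$ remain independent, and we write $\E$ for $\E_Z$. The unconditional statements follow by dominated convergence. Finally, let
\[
\hat Q_s=\frac1{n_s}\sum_{i\in s}\tilde X_i\tilde X_i',\qquad \hat\tau_s^2=\frac1{n_s}\sum_{i\in s}\tilde v_i^2,\qquad K_s=\max_{i\in s}|\tilde v_i| .
\]

\subsection{Lemma \ref{lem:nondeg}}

Fix a unit vector $t$ and a stratum $s$, and draw $I$ uniformly from $s$, independently of the data. Let $A=t'(X_I-c_I)$, where $c_i=\E X_i$ in the case of $\Omega_n$ and $c_i=\E\bar X_s$ in the case of $\bar\Omega_n$. In both cases $\E A^2\le t'Q_st$. Also $\E u_I^2=\sigma_s^2$ and $\|A\|_{2m}+\|u_I\|_{2m}\le C$. H\"older's inequality gives $\|Y\|_4\le\|Y\|_2^{\theta}\|Y\|_{2m}^{1-\theta}$ with $\theta=(m-2)/(2m-2)\in(0,1)$. Hence
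\[
\E[A^2u_I^2]\le\|A\|_4^2\,\|u_I\|_4^2\le C(\sigma_s^2\,t'Q_st)^\theta .
\]
Average over $s$ with weights $n_s/n$. By concavity, both $t'\Omega_nt$ and $t'\bar\Omega_nt$ are at most $C(t'V_nt)^\theta$. \qed

\subsection{Theorem \ref{thm:main}}

\subsubsection*{Step 1: Replacing the permutation by independent draws}

Hold the data fixed. Apply Lemma \ref{lem:coupling} independently in each stratum, with $a_i=\tilde X_i$, $b_i=\tilde v_i$ and $K=K_s$. This gives a uniform $\pi\in\mathbb{S}_n$ and mutually independent draws $v_1^*,\dots,v_n^*$. Write $\E^*$ for the expectation over this construction, and set
\[
\zeta_i=\tilde X_i\tilde v_{\pi(i)},\qquad \xi_i=\tilde X_iv_i^* ,
\]
so that $\W^\pi=T(\zeta)$. The $\tilde v_i$ sum to zero in each stratum, so $\E^*\zeta_i=\E^*\xi_i=0$. The stratum totals of $\zeta_i-\xi_i$ are thus independent and centered, and Lemma \ref{lem:coupling} yields
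\begin{equation}\label{Rn}
\frac1n\E^*\Big\|\sum_i(\zeta_i-\xi_i)\Big\|^2\le\frac2n\sum_i\E^*\|\zeta_i-\xi_i\|^2\le R_n\equiv4\sum_s\frac{n_s}{n}\,\frac{K_s^2}{\sqrt{n_s}}\,\tr\hat Q_s .
\end{equation}
The $\xi_i$ are independent, with
\begin{align*}
\frac1n\sum_i\E^*[\xi_i\xi_i']&=\hat V_n\equiv\sum_s\frac{n_s}{n}\,\hat\tau_s^2\hat Q_s,\\
n^{-m/2}\sum_i\E^*\|\xi_i\|^m&=L_n\equiv n^{-m/2}\sum_s\frac1{n_s}\sum_{i,j\in s}\|\tilde X_i\|^m|\tilde v_j|^m .
\end{align*}

\subsubsection*{Step 2: Averaging over the data}

Recall that $\tilde v_i=\tilde X_i'\delta+\tilde u_i$ with $\delta$ bounded, and put $\tau_s^2=\sigma_s^2+\delta'Q_s\delta$. By Lemma \ref{lem:moments},
\[
\|\tilde X_i\|_{2m}+\|\tilde v_i\|_{2m}\le C,\qquad \|\hat Q_s-Q_s\|_2+\|\hat\tau_s^2-\tau_s^2\|_2\le Cn_s^{-1/2}.
\]
Moreover $K_s^{2m}\le\sum_{i\in s}|\tilde v_i|^{2m}$, so $\|K_s^2\|_2\le\|K_s^2\|_m\le Cn_s^{1/m}$. Let $V_n^*=\sum_s(n_s/n)\tau_s^2Q_s$. Applying the Cauchy--Schwarz inequality to each term and then \eqref{jensen}, we get
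\begin{equation}\label{three}
\E R_n\le C\Big(\frac Sn\Big)^{\frac12-\frac1m},\qquad \E L_n\le Cn^{1-m/2},\qquad \E\|\hat V_n-V_n^*\|\le C\Big(\frac Sn\Big)^{\frac12}.
\end{equation}

\subsubsection*{Step 3: Conclusion}

By Lemma \ref{lem:nondeg}, $V_n$ is nondegenerate. So is $V_n^*$, because $\tau_s^2\ge\sigma_s^2$. By \eqref{three}, every subsequence has a further subsequence along which $R_n$, $L_n$ and $\hat V_n-V_n^*$ tend to zero a.s. Along it, for almost every realization of the data, Step 1 shows that Lemma \ref{lem:wald} applies with $\Sigma_n=\hat V_n$ and $g=0$. Thus $P^\pi(\W^\pi\le t)\to P(\chi_k^2\le t)$, uniformly in $t$ since the limit is continuous. The first subsequence was arbitrary, so the convergence holds in probability along the whole sequence. \qed

\subsection{Lemma \ref{lem:coupling}}

We may assume that $\ell\ge2$ and, after relabeling, that $b_1\le\dots\le b_\ell$. Let $U_1,\dots,U_\ell$ be independent and uniform on $(0,1)$. Let $\pi(i)$ be the rank of $U_i$, and let $b_i^*=b_{\lceil\ell U_i\rceil}$. These have the required laws, and $d_1,\dots,d_\ell$ are exchangeable.

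Fix $t\in\R$. Each of the sets $\{i:b_i^*\le t\}$ and $\{i:b_{\pi(i)}\le t\}$ consists of the indices of a number of the smallest $U_i$, so one set contains the other. The size $B_t$ of the first is binomial with $\ell$ trials, and the size of the second is $\E B_t$. Their symmetric difference therefore has $|B_t-\E B_t|$ elements. Integrating over $t$ and using $\operatorname{Var}B_t\le\ell/4$,
\[
\sum_i\E|d_i|=\int_{-K}^K\E|B_t-\E B_t|\,dt\le K\sqrt\ell .
\]
As $|d_i|\le2K$, exchangeability gives $\E d_i^2\le2K^2/\sqrt\ell$, which is the second inequality. For the first, $\sum_ia_i=0$ implies $\sum_{i\ne j}a_i'a_j=-\sum_i\|a_i\|^2$. Hence
\[
\E\Big\|\sum_ia_id_i\Big\|^2=\big(\E d_1^2-\E[d_1d_2]\big)\sum_i\|a_i\|^2\le2\,\E d_1^2\sum_i\|a_i\|^2 ,
\]
as claimed. \qed

\subsection{Lemma \ref{lem:wald}}

The matrix $\Sigma_n^{-1/2}$ is bounded for large $n$. Multiplying all vectors by it preserves both the hypotheses and $T(\zeta)$, so we may take $\Sigma_n=I_k$. By Lemma \ref{lem:classical}, $n^{-1/2}\sum_i\zeta_i\cond\mathcal N(g,I_k)$ and $n^{-1}\sum_i\xi_i\xi_i'\conp I_k$. With $e_i=\zeta_i-\xi_i$, the Cauchy--Schwarz inequality gives
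\[
\Big\|\sum_i(\zeta_i\zeta_i'-\xi_i\xi_i')\Big\|\le\sum_i\|e_i\|^2+2\Big(\sum_i\|e_i\|^2\Big)^{1/2}\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}=o_p(n).
\]
So $n^{-1}\sum_i\zeta_i\zeta_i'\conp I_k$, and Slutsky's lemma concludes. \qed

\subsection{Theorem \ref{thm:W}}

\subsubsection*{Step 1: Removing the estimated means}

Now let $\zeta_i=\tilde X_i\tilde v_i$ and $\xi_i=x_iu_i$. The $\xi_i$ are independent and centered, with $\|\xi_i\|_m\le C$ and average covariance matrix $\bar\Omega_n$. Let $\hat H_n=\sum_s(n_s/n)\hat Q_s$. For $i\in s$ we have $\tilde X_i=x_i-\bar x_s$, so
\[
\zeta_i-\xi_i=\tilde X_i\tilde X_i'\delta-\tilde X_i\bar u_s-\bar x_su_i,\qquad \sum_i(\zeta_i-\xi_i)=n\hat H_n\delta-\sum_sn_s\bar x_s\bar u_s .
\]
By Lemma \ref{lem:moments}, $\|\zeta_i-\xi_i\|_2\le C(\|\delta\|+n_s^{-1/2})$ and $\|n_s\bar x_s\bar u_s\|_2\le C$. The terms $n_s\bar x_s\bar u_s$ are independent, and they are centered because $\E[x_iu_j]=0$ for all $i,j$. Therefore
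\begin{equation}\label{obs}
\frac1n\sum_i\E\|\zeta_i-\xi_i\|^2\le C\Big(\|\delta\|^2+\frac Sn\Big),\qquad \sum_i(\zeta_i-\xi_i)=n\hat H_n\delta+O_p(\sqrt S).
\end{equation}
The same lemma and \eqref{jensen} give $\E\|\hat H_n-\sum_s(n_s/n)Q_s\|\to0$. In particular, $\hat H_n-H_n\conp0$.

\subsubsection*{Step 2: The two cases}

In case 1, \eqref{obs} shows that the hypotheses of Lemma \ref{lem:wald} hold with $\Sigma_n=\bar\Omega_n$, and the claim follows.

In case 2, $\sqrt n\|\delta\|\to\infty$ because $\|H_n\|\le C$. Since $V_n$ is nondegenerate and $\sigma_s^2\le C$, the matrix $\sum_s(n_s/n)Q_s$ is nondegenerate too. By \eqref{obs}, $\sum_i\zeta_i=n\hat H_n\delta+O_p(\sqrt n)$. Hence, for some $c>0$, $\|\sum_i\zeta_i\|\ge cn\|\delta\|$ with probability tending to one. Also $\sum_i\E\|\zeta_i\|^2\le Cn(1+\|\delta\|^2)$. As $n\|\delta\|^2/(1+\|\delta\|^2)\to\infty$, inequality \eqref{Tlower} gives $\W\conp\infty$. \qed

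\begin{remark}
The theorem also holds if $H_n$ is defined by an unconditional expectation. Case 2 only uses $\|H_n\|\le C$. For case 1, we use the inequality of \cite{ES}: a function $f$ of independent observations satisfies $\operatorname{Var}f\le\sum_i\E(f-f_i)^2$ whenever each $f_i$ ignores observation $i$. Deleting unit $i$ changes $n\hat H_n$ by $\frac{n_s}{n_s-1}\tilde X_i\tilde X_i'$, or by zero if $n_s=1$. The entries of $\hat H_n$ thus have unconditional variance $O(1/n)$. The two versions of $H_n$ then differ by $o_p(1)$, and it suffices to pass to subsequences.
\end{remark}

\subsection{Corollary \ref{cor}}

Fix $t$, and let $F_n(t)$ and $\hat F_n(t)$ be the proportions of $\pi$ with $\W^\pi\le t$ in $\mathbb{S}_n$ and in $\mathbb{S}_n'$. Condition on the data and on $N\ge2$. Removing the identity changes each proportion by at most $1/N$. After this removal, the second is a sample proportion whose mean is the first and whose variance is at most $1/(N-1)$. Hence $\hat F_n(t)-F_n(t)\conp0$, and Theorem \ref{thm:main} gives $\hat F_n(t)\conp P(\chi_k^2\le t)$. This limit is continuous and strictly increasing at $q$, so $\hat q\conp q$. Since
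\[
P(\W>\hat q)\le\E[\phi_\alpha]\le P(\W\ge\hat q),
\]
all three claims follow from Theorem \ref{thm:W} and Slutsky's lemma. \qed

\section{Technical lemmas}

The first lemma lists the usual bounds on sample means and covariances, with the conventions of Section \ref{sub:notation}.

\begin{lemma}\label{lem:moments}
Let $w_i=(x_i',u_i)'$, so that $\tilde w_i=(\tilde X_i',\tilde u_i)'$. Under Assumption \ref{A},
\[
\|w_i\|_{2m}+\|\tilde w_i\|_{2m}\le C,\qquad
\|\bar w_s\|_4+\Big\|\frac1{n_s}\sum_{i\in s}\tilde w_i\tilde w_i'-\operatorname{diag}(Q_s,\sigma_s^2)\Big\|_2\le Cn_s^{-1/2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Minkowski's inequality. Since $\E\bar w_s=0$, each coordinate of $n_s\bar w_s$ is a sum of $n_s$ independent centered variables $Y_i$, and
\[
\E\Big(\sum_iY_i\Big)^4\le\sum_i\E Y_i^4+3\Big(\sum_i\E Y_i^2\Big)^2\le Cn_s^2 .
\]
Finally, $n_s^{-1}\sum_{i\in s}\tilde w_i\tilde w_i'=n_s^{-1}\sum_{i\in s}w_iw_i'-\bar w_s\bar w_s'$. The first term has mean $\operatorname{diag}(Q_s,\sigma_s^2)$ and entries of variance at most $C/n_s$. The second has $L^2$ norm $\|\bar w_s\|_4^2\le C/n_s$.
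\end{proof}

The second lemma states the two classical limit theorems that we use.

\begin{lemma}\label{lem:classical}
For each $n$, let $\xi_1,\dots,\xi_n$ be independent centered vectors with $n^{-1}\sum_i\E[\xi_i\xi_i']=I_k$. If $n^{-m/2}\sum_i\E\|\xi_i\|^m\to0$ for some $m\in(2,4]$, then $n^{-1/2}\sum_i\xi_i\cond\mathcal N(0,I_k)$ and $n^{-1}\sum_i\xi_i\xi_i'\conp I_k$.
\end{lemma}

\begin{proof}
The first claim is Lyapunov's theorem with the Cram\'er--Wold device. For the second, \cite{BE} show that $\E|\sum_iY_i|^r\le2\sum_i\E|Y_i|^r$ for independent centered $Y_i$ and $1\le r\le2$. Apply this with $r=m/2$ to each entry of $n^{-1}(\xi_i\xi_i'-\E[\xi_i\xi_i'])$.
\end{proof}

\section{Additional results on the conditions in Remark \ref{rem}}\label{app:examples}

This appendix is not used in the proofs. In both examples every stratum has size of order $n$, Assumption \ref{A} holds, and $\Omega_n$ and $V_n$ have positive definite limits. DT's Assumption 2 is therefore satisfied.

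\medskip\noindent
{\bf Nondegeneracy of $\Omega_n$ does not suffice in Theorem \ref{thm:W}.} Take $k=1$, a single stratum and $\beta_n=\beta_0$. Let $X_i=(-1)^iB_i$ and $u_i=(1-B_i)\varepsilon_i$, where the $B_i$ are uniform on $\{0,1\}$, the $\varepsilon_i$ are uniform on $\{-1,1\}$, and all are independent. Then $\Omega_n=1/8$ and $V_n\to1/4$. Since $X_iu_i=0$,
\[
\W=\frac{n^2\bar X^2\bar u^2}{\bar u^2\sum_iX_i^2+\bar X^2\sum_iu_i^2-3n\bar X^2\bar u^2}.
\]
We have $\sqrt n(\bar X,\bar u)\cond(\eta_1/2,\eta_2/\sqrt2)$ with $\eta_1,\eta_2$ independent standard normal variables, and the averages of $X_i^2$ and $u_i^2$ tend to $1/2$. So $\W\cond\eta_1^2\eta_2^2/(\eta_1^2+2\eta_2^2)$. This limit is at most $\eta_1^2/2$ and is not $\chi_1^2$.

\medskip\noindent
{\bf Consistency can fail when $\beta_n$ is unbounded.} Take $k=2$, $\beta_0=0$, $\beta_n=(b_n,0)'$ and $\mathbb{S}_n'=\mathbb{S}_n$. Use three strata of sizes $\ell$, $\ell$ and $2r+1$, where $r=4\ell$ and $\ell\to\infty$. Let $X_i=(e_i,0)'$ in the first and $X_i=(0,e_i)'$ in the second, with all $e_i$ and $u_i$ there independent standard normal. In the third, let $u_i=0$ and $X_i=a_i(1,1)'$, where $a_{i_0}=1$ for one unit $i_0$, $a_i=-1/r$ for $r$ units, and $a_i=0$ for the other $r$. Then $\Omega_n=\bar\Omega_n=V_n=(\ell/n)I_2$, and case 2 of Theorem \ref{thm:W} applies if $b_n\to\infty$.

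Let $f^\pi\in\R^n$ equal $\tilde e_i\tilde e_{\pi(i)}$ on the first stratum, let $h^\pi\in\R^n$ equal $a_ia_{\pi(i)}$ on the third, and let both vanish elsewhere. Fix $n$ and $\pi$ and let $b_n\to\infty$. The matrix with rows $\tilde X_i'\tilde v_{\pi(i)}/b_n$ converges to the matrix with columns $f^\pi+h^\pi$ and $h^\pi$. Whenever $h^\pi\ne0$, the description of $T$ as a projection gives $\W^\pi\to T(f^\pi)+T(h^\pi)$ a.s.

For the identity, this limit is at most $\ell+4$. For a uniform $\pi$, the event $a_{\pi(i_0)}=a_{\pi^{-1}(i_0)}=0$ has probability tending to $1/4$. On it, the nonzero entries of $h^\pi$ all equal $r^{-2}$. Then $T(h^\pi)$ is the number of $i$ with $a_i=a_{\pi(i)}=-1/r$, a hypergeometric count equal to $2\ell+o_p(\ell)$.

Hence, if $b_n$ grows fast enough, then with probability tending to one we have both $\W\le\ell+5$ and $P^\pi(\W^\pi>\ell+5)\ge1/5$. For every $\alpha<1/5$, the power of the SR test tends to zero along this sequence.

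\end{document}
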